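\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}

\title{Wiretapped Commitment over Binary Symmetric Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice commits to a string by using a binary symmetric channel with crossover
probability $p$ to Bob, while an eavesdropper Eve listens through one with
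crossover probability $q$, where $0<p,q<1/2$. Yadav, Mamindlapally and Budkuley
gave two capacity theorems for this problem. The capacity is $\min\{H(p),H(q)\}$
if Eve colludes with nobody. It is $H(p)+H(q)-H(p\circledast q)$ if Eve may
collude with either party and the two noises are independent.

We prove both theorems by one short, self-contained argument. The commit phase
is a single codeword of a linear code, with no public discussion, and its
leakage is bounded by one use of Jensen's inequality. The converse allows
arbitrary interaction in the commit phase, which removes a Markov chain
assumption from the original proof.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\emph{Commitment}~\cite{blum} is the cryptographic version of a sealed envelope.
A \emph{committer} Alice fixes a string now and opens it later. The
\emph{receiver} Bob should learn nothing before the opening, and Alice should be
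unable to open two different strings. In \emph{wiretapped commitment} the
channel also leaks to an \emph{eavesdropper} Eve, as when a sealed bid is sent
by radio within range of a competitor. The bid must then be hidden from Eve too,
and Eve may side with one of the two parties.

Channel noise makes commitment possible against computationally unbounded
parties~\cite{crepeau}. Winter, Nascimento and Imai~\cite{wni} found the best
two-party rate for every non-redundant discrete memoryless channel. They use a
wiretap code~\cite{wyner} with well-separated codewords, built from typical
sequences by Chernoff sampling and expurgation. Their converse decodes the
string from the channel input and the public transcript; Hayashi and
Warsi~\cite{hw} later gave a detailed construction of such a decoder. Other
two-party schemes combine a linear code with a hash family, and rest on smooth
min-entropy and the leftover hash lemma~\cite{kww,wht}.

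The problem treated here is due to Yadav, Mamindlapally and Budkuley~\cite{ymb}.
They distinguish \emph{$1$-privacy}, where Eve acts alone, from
\emph{$2$-privacy}, where she may collude. Their schemes use an interactive hash
challenge and a randomness extractor. The analysis passes through chain rules
for smooth entropies, the leftover hash lemma, and a conversion from statistical
distance to mutual information. Their converse bound for Eve simulates Bob's
output from hers. It assumes that the transcript is independent of Bob's output
given the channel input, and they ask whether this assumption can be dropped.

We reprove both of their capacity theorems without these tools. The
simplification has three parts.
\begin{itemize}
\item Bob, Eve and (for independent noises) their coalition each see the input
plus additive noise, with side information about that noise. The two theorems
thus become one statement.
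\item One random matrix gives both binding and concealment. We use only that a
nonzero combination of its rows is uniform. Mutual information is bounded
directly, with no hashing, smoothing or expurgation.
\item The converse uses one decoder for all observers: it outputs the string
that Bob is most likely to accept, given the input and the transcript. No
simulation is needed, and the assumption of~\cite{ymb} disappears.
\end{itemize}

The ingredients have earlier sources. Committing by a wiretap code of large
distance, the triangle inequality argument for binding, and the plan of the
converse come from~\cite{wni}. The Jensen step is the resolvability bound of
Hayashi~\cite{hayashi} (see also Hou and Kramer~\cite{hk}), applied to a linear
code; see~\cite{pb} for this use of linear codes on wiretap channels. The
distance estimate is the Gilbert--Varshamov argument. Our contribution is to
reduce the two theorems to these steps, each of which is proved below.

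\indent\textbf{Organization of the paper:} Sections~\ref{sec:not}
and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:results}
states the theorems and Section~\ref{sec:proofs} proves them, using two lemmas
proved in the Appendix. Section~\ref{sec:conclusion} discusses degraded
channels.

\section{Notation and Preliminaries}\label{sec:not}

Vectors are row vectors over $\F$, and $|\bx|$ is the Hamming weight. Logarithms
are to base $2$. We write $H(p)$ for the binary entropy function and
$p\circledast q:=p(1-q)+q(1-p)$.

Besides Jensen's inequality and the basic rules for entropy, we use three
textbook facts.
\begin{itemize}
\item \emph{Fano's inequality}~\cite{ct}. If $C\in\F^k$ and $\hat C$ is a
function of $V$, then $H(C|V)\le 1+k\,\bbP(\hat C\ne C)$.
\item \emph{Hoeffding's inequality}~\cite{hoeffding}. Consider a sum of at most
$n$ independent variables, each confined to an interval of length $L$. For
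$t>0$, it exceeds its mean by $nt$ or more with probability at most
$e^{-2nt^2/L^2}$. The same holds below the mean.
\item \emph{Volume bound}~\cite{vanlint}. For $0\le\lambda\le1/2$, at most
$2^{nH(\lambda)}$ vectors in $\F^n$ have weight at most $\lambda n$.
\end{itemize}

\section{System Model and Problem Description}\label{sec:model}

The model is that of~\cite{ymb}. Throughout, $0<p,q<1/2$.

\begin{definition}[Channels]
A memoryless channel $W_{Y,Z|X}$ with binary input and outputs is a
\emph{binary symmetric broadcast channel}, BS-BC$(p,q)$, if its marginals
$W_{Y|X}$ and $W_{Z|X}$ are BSC$(p)$ and BSC$(q)$. It is \emph{independent},
I-BS-BC$(p,q)$, if moreover $W_{Y,Z|X}=W_{Y|X}W_{Z|X}$.
\end{definition}

Alice and Bob also share a noiseless, authenticated, two-way link, which Eve can
read but not write to.

\begin{definition}[Commitment protocol]
In an $(n,R)$-protocol, Alice holds a uniform string $C\in\F^k$, where
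$k=\lceil nR\rceil$. Alice and Bob have private randomness $K_A$ and $K_B$. The
variables $C,K_A,K_B$ are independent.

(a) Commit phase: Alice sends $\bX\in\F^n$ over the channel, one symbol at a
time. Bob receives $\bY$ and Eve receives $\bZ$. Finitely many public messages
may be exchanged before, between and after these symbols; they form the
transcript $M$. Whatever a party sends is a function of what it knows at that
time. The final views are $V_A=(C,K_A,\bX,M)$, $V_B=(K_B,\bY,M)$ and
$V_E=(\bZ,M)$.

(b) Reveal phase: Alice announces an \emph{opening} $(\tilde c,\tilde\bx)$. Bob
accepts if a test $T(\tilde c,\tilde\bx,V_B)$ equals $1$. Any coins used by the
test are part of $K_B$.
\end{definition}

\begin{definition}[Security]
A protocol is
\begin{itemize}
\item \emph{$\epsilon$-sound} if $\bbP(T(C,\bX,V_B)\ne1)\le\epsilon$ when Alice
and Bob are honest;
\item \emph{$\epsilon$-secure} if $I(C;V_E)\le\epsilon$ when Alice and Bob are
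honest;
\item \emph{$\epsilon$-$1$-concealing} if $I(C;V_B)\le\epsilon$ for honest Alice
and every strategy of Bob;
\item \emph{$\epsilon$-$2$-concealing} if $I(C;V_B,V_E)\le\epsilon$ for honest
Alice and every joint strategy of Bob and Eve;
\item \emph{$\epsilon$-$1$-binding} if, however Alice behaves in the commit
phase and however she computes from her view two openings
$(\bar c,\bar\bx),(\hat c,\hat\bx)$ with $\bar c\ne\hat c$, an honest Bob's test
accepts both with probability at most $\epsilon$;
\item \emph{$\epsilon$-$2$-binding} if the same holds when Alice also sees, at
every moment, what Eve has seen.
\end{itemize}
\end{definition}

For $j\in\{1,2\}$, a rate $R$ is \emph{achievable under $j$-privacy} if, for
each $\epsilon>0$ and all large $n$, some $(n,R)$-protocol is $\epsilon$-sound,
$\epsilon$-secure, $\epsilon$-$j$-concealing and $\epsilon$-$j$-binding. The
capacity $\mathbb C_j$ is the supremum of these rates.

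\section{Main Results}\label{sec:results}

We prove the following statements, which are Theorems~1 and~2 of~\cite{ymb}.

\begin{theorem}[BS-BC under $1$-privacy]\label{thm:1}
For every BS-BC$(p,q)$ with $0<p,q<1/2$,
\begin{align}
\mathbb C_1=\min\{H(p),H(q)\}.
\end{align}
\end{theorem}

\begin{theorem}[I-BS-BC under $2$-privacy]\label{thm:2}
For the I-BS-BC$(p,q)$ with $0<p,q<1/2$,
\begin{align}\label{eq:C2}
\mathbb C_2=H(p)+H(q)-H(p\circledast q).
\end{align}
\end{theorem}

In both cases, every rate below capacity is achieved without public messages in
the commit phase, and with $\epsilon$ exponentially small in $n$. Both converses
remain valid if the leakage is only required to be $o(n)$; see
Remark~\ref{rem:general}.

\section{Proofs}\label{sec:proofs}

\subsection{A common form for the two theorems}\label{sec:common}

Let $\bN_B:=\bX+\bY$ and $\bN_E:=\bX+\bZ$ be the noises of Bob and Eve. Call an
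observation $\bS$ \emph{protected} if the string must be hidden from it. In
Theorem~\ref{thm:1} the protected observations are $\bY$ and $\bZ$. In
Theorem~\ref{thm:2} we take the single observation $(\bY,\bZ)$. Each has a noise
$\bN$, side information $\bU$, and an entropy $h_S:=H(N_1|U_1)$:
\[
\begin{array}{c|c|c|c}
\bS & \bN & \bU & h_S\\ \hline
\bY & \bN_B & \mathbf 0 & H(p)\\
\bZ & \bN_E & \mathbf 0 & H(q)\\
(\bY,\bZ) & \bN_B & \bY+\bZ & H(p)+H(q)-H(p\circledast q)
\end{array}
\]
The last row is for the I-BS-BC. There $\bU=\bN_B+\bN_E$, so
$H(N_1,U_1)=H(p)+H(q)$ and $H(U_1)=H(p\circledast q)$.

In every row, $\bS$ and $(\bX+\bN,\bU)$ determine each other. Also, $(N_i,U_i)$
has a fixed law given $X_i$ and everything that precedes it, so these pairs are
i.i.d.\ in any protocol.

Let $h$ be the smallest $h_S$ over the protected observations. Both theorems say
that the capacity is $h$.

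\subsection{Converse analysis under $1$-privacy and $2$-privacy}

A $2$-binding protocol is also $1$-binding, so the following lemma serves both
theorems.

\begin{lemma}\label{lem:decode}
If a protocol is $\epsilon$-sound and $\epsilon$-$1$-binding, then its honest
execution satisfies $H(C|\bX,M)\le1+3\epsilon k$.
\end{lemma}
The proof is in Appendix~\ref{app:decode}. Now take a protocol meeting all the
requirements, run it honestly, and let $\bS$ be protected. Then
\begin{align}
k&=I(C;\bS,M)+H(C|\bS,M)\notag\\
&\stackrel{(a)}{\le}\epsilon+H(C,\bX|\bS,M)\notag\\
&\stackrel{(b)}{\le}\epsilon+H(\bX|\bS)+H(C|\bX,M)\notag\\
&\stackrel{(c)}{\le}\epsilon+nh_S+1+3\epsilon k.\label{eq:converse}
\end{align}
Here,
\begin{enumerate}[(a)]
\item holds because $(\bS,M)$ is part of $V_B$, $V_E$ or $(V_B,V_E)$,
respectively;
\item uses the chain rule and drops conditioning;
\item uses Lemma~\ref{lem:decode} and
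\[
H(\bX|\bS)=H(\bN|\bX+\bN,\bU)\le H(\bN|\bU)=nh_S.
\]
\end{enumerate}
Dividing by $n$, and letting $n\to\infty$ and then $\epsilon\to0$, gives
$R\le h_S$. Hence $R\le h$.

\begin{remark}\label{rem:general}
Nothing changes if the leakage in (a) is $\epsilon n$ instead of $\epsilon$.
Moreover, Lemma~\ref{lem:decode} holds for any memoryless channel with finite
alphabets. Using $H(\bX|\bS)\le\sum_iH(X_i|S_i)$ in (c) then gives
$R\le\max_{P_X}H(X|S)$, with $S=Y$ and $S=Z$ under $1$-privacy and $S=(Y,Z)$
under $2$-privacy. These are the general bounds of~\cite{ymb}, without the
degradedness and Markov chain assumptions made there for $S=Z$.
\end{remark}

\subsection{Achievability under $1$-privacy and $2$-privacy}

Fix $0<R<h$. Put $\gamma:=(h-R)/3$ and $\ell:=\lfloor n(1-R-\gamma)\rfloor$, so
that
\begin{align}\label{eq:dims}
k+\ell-n\le1-n\gamma,\qquad n-\ell\le1+n(h-2\gamma).
\end{align}
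Choose $\delta\in(0,1/4)$ with $H(2\delta)=\gamma/2$.

Let $G$ be a binary $(k+\ell)\times n$ matrix, with first $k$ rows $G_1$ and
last $\ell$ rows $G_2$. Let $K$ be uniform on $\F^\ell$ and independent of
$(\bN,\bU)$. For a protected $\bS$, define
\[
\Delta_S(G):=n-H(KG_2+\bN\,|\,\bU)\ \ge\ 0.
\]

\begin{lemma}\label{lem:code}
There is a $\beta>0$ such that, for all large $n$, some $G$ satisfies both of
the following:
\begin{enumerate}[(i)]
\item $|vG|>2\delta n$ for every nonzero $v\in\F^{k+\ell}$;
\item $\Delta_S(G)\le2^{-\beta n}$ for every protected $\bS$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:code}. Fix such a $G$, known to everyone, and
put $\eta:=(1-2p)\delta/2$.

\medskip
$\bullet$ \emph{Commit Phase:}

\noindent(C1). Alice draws $K$ uniformly from $\F^\ell$ and transmits
\[
\bX=CG_1+KG_2.
\]
The public link is not used, and anything sent on it is ignored.

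\medskip
$\bullet$ \emph{Reveal Phase:}

\noindent(R1). Alice announces $(\tilde c,\tilde\bx)$, which is $(C,\bX)$ if she
is honest.

\noindent(R2). Bob accepts if and only if $\tilde\bx=\tilde cG_1+wG_2$ for some
$w\in\F^\ell$, and $|\tilde\bx+\bY|\le n(p+\eta)$.

\medskip
[1] \underline{\emph{$\epsilon$-sound:}}
An honest opening is rejected only if $|\bN_B|>n(p+\eta)$. By Hoeffding's
inequality, this has probability at most $e^{-2n\eta^2}$.

\medskip
[2] \underline{\emph{$\epsilon$-concealing and $\epsilon$-secure:}}
Let $\bS$ be protected. Since $C$, $K$ and $(\bN,\bU)$ are independent,
\begin{align*}
I(C;\bS)&=I(C;\bX+\bN\,|\,\bU)\\
&\le n-H(CG_1+KG_2+\bN\,|\,\bU,C)\\
&=\Delta_S(G)\le2^{-\beta n}.
\end{align*}
Alice ignores all messages. So, under any strategy, each view in the concealment
and security conditions is computed from a protected $\bS$ and independent
coins. The data processing inequality gives the same bound for that view.

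\medskip
[3] \underline{\emph{$\epsilon$-binding:}}
An honest Bob is silent in the commit phase. Under $1$-privacy, a cheating Alice
therefore receives nothing. Under $2$-privacy she receives only
$\bZ=\bX+\bN_E$, and $\bN_E$ is independent of $\bN_B$ for the I-BS-BC. In both
cases her transmission $\bX$ and her two openings are jointly independent of
$\bN_B$, even if she adapts $X_i$ to $Z_1,\dots,Z_{i-1}$. Condition on their
values.

Suppose that $\bar c\ne\hat c$ and both openings pass the first check in (R2).
Then $\bar\bx+\hat\bx=vG$ with $v\ne0$, so $|\bar\bx+\hat\bx|>2\delta n$. By the
triangle inequality, one of the two, say $\bar\bx$, has
$\be:=\bar\bx+\bX$ of weight more than $\delta n$. Now
$|\bar\bx+\bY|=|\be+\bN_B|$ is a sum of $n$ independent bits with mean
\[
np+(1-2p)|\be|>n(p+2\eta).
\]
By Hoeffding's inequality, $\bar\bx$ passes the second check with probability at
most $e^{-2n\eta^2}$.

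\medskip
Thus every $R<h$ is achievable. With the converse, this proves
Theorems~\ref{thm:1} and~\ref{thm:2}.\hfill$\square$

\section{Concluding Remarks and Discussion}\label{sec:conclusion}

Lemma~\ref{lem:decode} is a statement about Alice and Bob alone. Since it
conditions only on $(\bX,M)$, it can be used against any observer, and this is
why Eve needs no separate argument.

As a by-product, not needed above, the scheme settles part of the degraded case
left open in~\cite{ymb}. Suppose that $\bZ$ is obtained by passing $\bY$ through
a BSC$(\theta)$ with $p<\theta<1/2$, so that $q=p\circledast\theta$. Then
$\mathbb C_2=H(p)$, as we now show.

For $\bS=(\bY,\bZ)$, the side information $\bU=\bY+\bZ$ is independent of
$\bN_B$, so $h_S=H(p)$. The converse, Lemma~\ref{lem:code} and steps [1] and [2]
apply unchanged. For binding, condition on Alice's string and coins and on
$\bN_E$; this fixes $\be$. The bits of $\bN_B$ remain independent, and by Bayes'
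rule each equals $1$ with probability at most $\rho:=p(1-\theta)/q<1/2$. Use
$\eta:=(1-2\rho)\delta/3$ in (R2), and write
\[
|\be+\bN_B|=|\bN_B|+\sum_{i:\,e_i=1}(1-2N_{B,i}).
\]
When $|\be|>\delta n$, the last sum has conditional mean above $3\eta n$. By
Hoeffding's inequality, it exceeds $2\eta n$ except with exponentially small
probability. Unconditionally, $|\bN_B|\ge n(p-\eta)$ except with exponentially
small probability. Outside these two events the total exceeds $n(p+\eta)$, and
Bob rejects.

For $\theta>p$ the degraded capacity therefore lies above the
expression~\eqref{eq:C2}, and not below it as suggested in~\cite{ymb}. For
$\theta\le p$ this binding argument fails, and we do not determine
$\mathbb C_2$.

\appendix

\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

We start with the standard rectangle property of interactive protocols. Given
$(C,K_A,K_B)=(c,k_A,k_B)$, the probability that $(\bX,M,\bY)=(\bx,m,\by)$ is
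\[
a(c,k_A,\bx,m)\cdot b(k_B,\by,m)\prod_{i=1}^nW_{Y|X}(y_i|x_i).
\]
Here $a\in\{0,1\}$ indicates that Alice's rules, fed Bob's messages in $m$,
produce $\bx$ and her messages in $m$. Likewise, $b$ indicates that Bob's rules,
fed $\by$ and Alice's messages in $m$, produce his messages in $m$. For fixed
$(\bx,m)$, this is a function of $(c,k_A)$ times a function of $(k_B,\by)$.
Since $(C,K_A)$ is independent of $K_B$, it follows that $C$ and $V_B$ are
independent given $(\bX,M)$.

Define
\[
\alpha(c,\bx,m):=\bbP\big(T(c,\bx,V_B)=1\,\big|\,\bX=\bx,M=m\big),
\]
and let $\hat C$ be the first $c$ that maximizes $\alpha(c,\bX,M)$. It is a
function of $(\bX,M)$, and
\begin{align*}
\bbP\big(T(\hat C,\bX,V_B)=1\big)&=\bbE\,\alpha(\hat C,\bX,M)\\
&\ge\bbE\,\alpha(C,\bX,M)\\
&=\bbP\big(T(C,\bX,V_B)=1\big)\ge1-\epsilon.
\end{align*}
The last line uses the conditional independence and then soundness. So the
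openings $(C,\bX)$ and $(\hat C,\bX)$ are both accepted with probability at
least $1-2\epsilon$.

Let Alice commit honestly and present these two openings whenever
$\hat C\ne C$. Otherwise, let her present any two openings of distinct strings.
She succeeds with probability at least $\bbP(\hat C\ne C)-2\epsilon$, so binding
gives $\bbP(\hat C\ne C)\le3\epsilon$. Fano's inequality completes the
proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

Draw $G$ uniformly at random. Then $vG$ is uniform on $\F^n$ for each $v\ne0$,
and so is $wG_2$ for each $w\ne0$.

Let $D(G)$ count the nonzero $v$ with $|vG|\le2\delta n$. By the volume bound
and~\eqref{eq:dims},
\begin{align}\label{eq:D}
\bbE_G\,D(G)\le2^{k+\ell-n}\,2^{nH(2\delta)}\le2^{1-n\gamma/2}.
\end{align}

Next fix a protected $\bS$, and let $P(\cdot|\bu)$ be the law of $\bN$ given
$\bU=\bu$. For fixed $G$, the law of $KG_2+\bN$ given $\bU=\bu$ is
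$\by\mapsto2^{-\ell}\sum_{w\in\F^\ell}P(\by+wG_2|\bu)$. Evaluating it at
$\by=KG_2+\bN$ and replacing $w$ by $w+K$ gives
\[
\Delta_S(G)=\bbE_{\bN,\bU}\log\Big(2^{n-\ell}\sum_{w\in\F^\ell}
P(\bN+wG_2|\bU)\Big).
\]
For fixed $(\bN,\bU)$, each of the $2^\ell-1$ terms with $w\ne0$ has average
$2^{-n}$ over $G$. Jensen's inequality therefore yields
\begin{align}\label{eq:jensen}
\bbE_G\,\Delta_S(G)\le\bbE_{\bN,\bU}\log\big(1+2^{n-\ell}P(\bN|\bU)\big).
\end{align}
Now $-\log P(\bN|\bU)$ is a sum of $n$ i.i.d.\ finite-valued variables with mean
$h_S\ge h$. By Hoeffding's inequality, $P(\bN|\bU)\le2^{-n(h-\gamma)}$ except
with probability $e^{-\kappa n}$, for some constant $\kappa>0$. The logarithm
in~\eqref{eq:jensen} never exceeds $n+1$, so~\eqref{eq:dims} gives
\begin{align}\label{eq:Delta}
\bbE_G\,\Delta_S(G)\le\log\big(1+2^{1-n\gamma}\big)+(n+1)e^{-\kappa n}.
\end{align}

By~\eqref{eq:D} and~\eqref{eq:Delta}, the sum $D(G)+\sum_{\bS}\Delta_S(G)$, over
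at most two protected observations, has mean at most $2^{-\beta n}$ for some
$\beta>0$ and all large $n$. Pick a $G$ for which the sum is at most its mean.
All terms are nonnegative, which gives (ii). The integer $D(G)$ is less than $1$
and hence zero, which gives (i).\hfill$\square$

\end{document}
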